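\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\KL}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\title{Loss of $L^2$-Wasserstein contraction under Euler discretisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Majka and Monmarch\'e proved an $L^2$-Wasserstein contraction, up to a prefactor, for Euler schemes whose drift is contractive at infinity and whose diffusivity is high. We show that their hypotheses on the drift cannot be replaced by the contraction of the continuous-time process, even for a Lipschitz drift and a prefactor arbitrarily close to one. We first construct a smooth drift on the line whose diffusion contracts at every diffusivity, while its Euler scheme expands Wasserstein distances exponentially for every step size $\delta\in(0,1)$. We then construct a particle system with a bounded, Wasserstein-Lipschitz mean-field interaction. In continuous time it contracts uniformly in the number of particles, but its Euler scheme has a phase transition for every $\delta\le1/4$ and every diffusivity. Finally, for every contractive diffusion on $\R^d$ with Lipschitz drift and additive noise, and for small $\delta$, we bound the relaxation time of the scheme and the normalised Poincar\'e constant of its invariant measure by $Ce^{C\delta^2d}$. Here $C$ depends only on the Lipschitz and contraction constants. The particle system shows that the order $\delta^2d$ of the exponent is optimal.
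\end{abstract}

\maketitle

\section{Introduction}

Let $b:\R^d\to\R^d$ be Lipschitz and let $T>0$. We write $(P_t)_{t\ge0}$ for the semigroup of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt{2T}\,dW_t
\end{equation}
and $Q$ for the transition kernel of its Euler scheme with step size $\delta$,
\begin{equation}\label{eq:euler}
X_{k+1}=X_k+\delta b(X_k)+\sqrt{2\delta T}\,Z_{k+1},
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. The diffusion satisfies a \emph{weak $L^2$-Wasserstein contraction}, with prefactor $M\ge1$ and rate $\lambda>0$, if
\begin{equation}\label{eq:contr}
\W_2(\mu P_t,\nu P_t)\le Me^{-\lambda t}\,\W_2(\mu,\nu)
\end{equation}
for all $t\ge0$ and all probability measures $\mu,\nu$. The discrete counterpart, for an exponent $p\ge1$, is the existence of $M'<\infty$ and $h\in(0,1/\delta)$ such that
\begin{equation}\label{eq:contrQ}
\W_p(\mu Q^k,\nu Q^k)\le M'(1-h\delta)^k\,\W_p(\mu,\nu)\qquad\text{for all }k,\mu,\nu .
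\end{equation}
We study what \eqref{eq:contr} implies about $Q$.

For $M=1$ the answer is known. In that case \eqref{eq:contr} amounts to $\langle x-y,b(x)-b(y)\rangle\le-\lambda|x-y|^2$ for all $x,y$, see \cite{MonAS}. If $b$ is $L$-Lipschitz, the map $x\mapsto x+\delta b(x)$ then has Lipschitz constant at most $(1-2\lambda\delta+L^2\delta^2)^{1/2}$. Thus \eqref{eq:contrQ} holds with $M'=1$ and $h=\lambda/2$ as soon as $\delta\le\lambda/L^2$, in any dimension.

For $M>1$, the discrete results have been obtained by reworking the continuous-time proofs under structural conditions on $b$. Eberle's $\W_1$-contraction for drifts that are contractive at large distances \cite{Eberle} was carried over to \eqref{eq:euler} by Eberle and Majka \cite{EM}. Monmarch\'e's $\W_2$-contraction at high diffusivity \cite{MonHigh} was carried over by Liu, Majka and Monmarch\'e \cite{LMM}. They deduced Poincar\'e inequalities that are uniform in time and in $\delta$, and they also treated systems
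\begin{equation}\label{eq:system}
X^i_{k+1}=X^i_k+\delta F(X^i_k)+\delta G_i(\bX_k)+\sqrt{2\delta T}\,Z^i_{k+1},\qquad i=1,\dots,N,
\end{equation}
where $\bX_k=(X_k^1,\dots,X_k^N)$. For weak interactions, neither their constants nor their admissible step sizes depend on $N$. Since then, \eqref{eq:contr} has been established in more situations: through a Feynman--Kac criterion in \cite{MonLong}, and at every temperature in \cite{Lu} for semiconvex potentials whose gradient is strongly monotone at large distances.

The natural strengthening of \cite{LMM} would therefore be a transfer principle: if $b$ is Lipschitz and \eqref{eq:contr} holds, then \eqref{eq:contrQ} holds for small $\delta$, perhaps only for large $T$. Such principles are true for related properties. With globally Lipschitz coefficients, exponential mean-square stability of an equilibrium passes to the Euler scheme \cite{HMS}, and so does geometric ergodicity under suitable Lyapunov conditions \cite{MSH}. The classical examples in which the scheme fails for every step size have superlinear drift \cite{RT,MSH}. Moreover, contraction of the diffusion is a standard way to obtain error bounds for the scheme that are uniform in time \cite{DE,SS}.

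We show that the transfer principle is false for every $M>1$, and we find the size of the loss.
\begin{itemize}
\item Already for $d=1$, the diffusion may contract while the Wasserstein Lipschitz constant and the local Poincar\'e constant of $Q^k$ \emph{equal} their trivial, exponentially growing upper bounds. One smooth drift does this for all $T>0$ and $\delta\in(0,1)$ (Theorem~\ref{thm:single}).
\item Discretisation may create a phase transition. One mean-field system contracts in continuous time uniformly in $N$ and $T$, while for all $T>0$ and $\delta\le1/4$ its Euler scheme has a relaxation time and a Poincar\'e constant that are exponential in $N$ (Theorem~\ref{thm:particles}).
\item For small $\delta$, the worst relaxation time and the worst normalised Poincar\'e constant of the invariant measure are $\exp(\Theta(\delta^2d))$, up to constant factors, among $L$-Lipschitz drifts satisfying \eqref{eq:contr} with fixed $M>1$ and $L>5\lambda$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}).
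\end{itemize}
We know of no earlier examples of this kind. The negative results of \cite{MonLong} concern the diffusion itself, either in short time or along the synchronous coupling. Durmus and Eberle \cite{DE} point out that the bias of a scheme may degenerate in mean-field models that already have a phase transition. In our example the continuous-time model has none.

Section~\ref{sec:main} contains the statements. The two examples are constructed in Sections~\ref{sec:single} and~\ref{sec:particles}, and the upper bound is proved in Section~\ref{sec:upper}.

\section{Main results}\label{sec:main}

For $p\in[1,\infty]$, $\W_p$ is the Wasserstein distance for the Euclidean norm, and $\mathcal P_2(\R^d)$ is the set of probability measures with a finite second moment. For a Markov kernel $R$ we set
\[
\beta_p(R)=\sup_{x\ne y}\frac{\W_p(\delta_xR,\delta_yR)}{|x-y|}.
\]
The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that $\Var_\mu(f)\le C\mu(|\nabla f|^2)$ for all smooth bounded $f$ with bounded gradient. We use $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. When an Euler kernel $Q$ has a unique invariant probability measure $\pi$, its \emph{relaxation time} is
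\[
\trel(Q)=\inf\Big\{s>0:\ \sup_{k}e^{k\delta/s}\|\delta_xQ^k-\pi\|_{\TV}<\infty\ \text{ for every }x\Big\}.
\]
It is measured in the time units of \eqref{eq:sde}, and it ignores all prefactors.

\subsection{Loss of contraction for a single diffusion}

\begin{theorem}\label{thm:single}
Let $K>1$ and $\varepsilon\in(0,1)$, and let $\omega:\R_+\to\R_+$ be non-decreasing and unbounded. There is $g\in\mathcal C^\infty(\R)$, with bounded derivatives of every positive order, $|g'|\le K$ and $|g(x)|\le\omega(|x|)$, such that $b(x)=-x+g(x)$ has the following properties.
\begin{enumerate}
\item For every $T>0$, \eqref{eq:contr} holds with $M=1+\varepsilon$ and $\lambda=1-\varepsilon$.
\item For every $T>0$, $\delta\in(0,1)$, $k\ge1$ and $p\in[1,\infty]$, with $\rho=1+(K-1)\delta$,
\[
\beta_p(Q^k)=\rho^k,\qquad \sup_{x\in\R}C_P(\delta_xQ^k)=2\delta T\sum_{i=0}^{k-1}\rho^{2i}.
\]
\end{enumerate}
\end{theorem}

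Hence the conclusions of \cite[Corollaries 2.3 and 2.8]{LMM} on $Q^k$ fail for this drift, however small $\delta$ and however large $T$ are. The values in (2) are the upper bounds that follow from $|g'|\le K$ alone, so knowing (1) improves nothing.

The growth condition on $g$ is optimal. If $g$ is bounded and Lipschitz, then $-x+g(x)$ is contractive at large distances, and \eqref{eq:contrQ} holds with $p=1$ for small $\delta$ by \cite{EM}.

\subsection{A phase transition caused by the discretisation}

The loss in Theorem~\ref{thm:single} comes from distant starting points. For particle systems it affects the invariant measure itself. We take particles in $\R^4$, with
\begin{equation}\label{eq:FG}
F(x)=-(x_1,2x_2,3x_3,4x_4),\qquad G_i(\bx)=\Gamma(\mu_{\bx}),\qquad \mu_{\bx}=\frac1N\sum_{l=1}^N\delta_{x^l}.
\end{equation}
Then \eqref{eq:system} is the scheme \eqref{eq:euler} on $\R^{4N}$ for the drift $b(\bx)=(F(x^i)+\Gamma(\mu_\bx))_{i\le N}$.

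\begin{theorem}\label{thm:particles}
Let $K>1$ and $\varepsilon\in(0,1)$. There are a map $\Gamma:\mathcal P_2(\R^4)\to\R^4$, bounded by $K$ and $K$-Lipschitz for $\W_2$, and a constant $c_*>0$, both depending only on $K$ and $\varepsilon$, such that the following holds for all $N\ge1$, $T>0$ and $\delta\in(0,1/4]$.
\begin{enumerate}
\item The continuous-time system satisfies \eqref{eq:contr} on $\R^{4N}$ with $M=1+\varepsilon$ and $\lambda=1-\varepsilon$.
\item The scheme \eqref{eq:system} has a unique invariant probability measure $\pi$, and
\begin{equation}\label{eq:lower}
\min\Big\{\trel(Q),\frac{C_P(\pi)}T\Big\}\ge c_*\exp\big(c_*N\min\{\delta^2,1/T\}\big).
\end{equation}
If \eqref{eq:contrQ} holds for some $p$, $M'$ and $h$, then $1/h$ obeys the same lower bound.
\item The equation $dX_t=[F(X_t)+\Gamma(\mathrm{Law}(X_t))]\,dt+\sqrt{2T}\,dW_t$ has exactly one invariant law in $\mathcal P_2(\R^4)$, whereas its Euler scheme has at least three.
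\end{enumerate}
\end{theorem}

This system satisfies Assumptions 3 and 4 of \cite{LMM}, with confinement rate $c=1$ and interaction constants $L_G=C_G=M_G=K$. For the same $F$ and any $G=(G_1,\dots,G_N)$ with Lipschitz constant $L_G<1$, the scheme contracts uniformly in $N$ for small $\delta$, because we are in the case $M=1$. The theorem covers every $K>1$. So the smallness condition on the interaction in \cite[Theorem 2.4]{LMM} cannot be relaxed beyond $L_G=c$, even if one also assumes that the continuous-time system contracts almost as well as independent particles.

The map $\Gamma$ is explicit, see \eqref{eq:Gamma}. It is not smooth, and we make no claim about pair interactions or gradient systems.

\subsection{Relaxation time and Poincar\'e inequality for general drifts}

\begin{theorem}\label{thm:upper}
Let $L,\lambda>0$ and $M\ge1$. There are $\delta_0,C>0$, depending only on $L,M,\lambda$, with the following property. Let $d\ge1$ and $T>0$, and let $b:\R^d\to\R^d$ be $L$-Lipschitz and such that \eqref{eq:contr} holds. Then for $\delta\le\delta_0$ the kernel $Q$ has a unique invariant probability measure $\pi$, and
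\[
\trel(Q)\le Ce^{C\delta^2d},\qquad C_P(\pi)\le CTe^{C\delta^2d}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $M>1$ and $L>5\lambda>0$. There are $\delta_0,C>0$, depending only on $L,M,\lambda$, such that for all $d\ge4$, $T>0$ and $\delta\le\delta_0$, the suprema of $\trel(Q)$ and of $C_P(\pi)/T$ over the $L$-Lipschitz drifts on $\R^d$ satisfying \eqref{eq:contr} both lie in
\[
\big[\,C^{-1}e^{\delta^2d/C},\ Ce^{C\delta^2d}\,\big].
\]
\end{corollary}

On this class of drifts, the two quantities therefore stay bounded exactly when $\delta=O(d^{-1/2})$. For $M=1$, a step size independent of $d$ is enough.

\section{Proof of Theorem \ref{thm:single}}\label{sec:single}

In both examples we modify a linear drift on a set in which the diffusion spends little time, but in which the scheme can stay. The contraction of the diffusion comes from the next proposition, a version of the Feynman--Kac bound for the synchronous coupling (compare \cite{MonLong}).

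\begin{proposition}\label{prop:rare}
Let $b=b_0+g$, where $b_0$ is Lipschitz with $\langle x-y,b_0(x)-b_0(y)\rangle\le-|x-y|^2$, and $g$ is $K$-Lipschitz and vanishes outside a Borel set $S$. If $\varepsilon\in(0,1)$ and
\begin{equation}\label{eq:rare}
\sup_x\E_x\int_0^1\one_S(X_t)\,dt\le\frac{\varepsilon}{8K},
\end{equation}
then \eqref{eq:contr} holds with $M=1+\varepsilon$ and $\lambda=1-\varepsilon$.
\end{proposition}

\begin{proof}
Let $X,Y$ solve \eqref{eq:sde} from $x,y$ with the same Brownian motion. Then
\[
\frac d{dt}|X_t-Y_t|^2\le\big(-2+2K\one_S(X_t)+2K\one_S(Y_t)\big)|X_t-Y_t|^2 .
\]
By the Gr\"onwall and Cauchy--Schwarz inequalities,
\[
\E|X_t-Y_t|^2\le e^{-2t}|x-y|^2\sup_z\E_z\exp\Big(4K\int_0^t\one_S(X_s)\,ds\Big).
\]
We now use Khasminskii's argument \cite{Khas}. By \eqref{eq:rare} and the Markov property, the $n$-th moment of $4K\int_0^1\one_S(X_s)\,ds$ is at most $n!\,(\varepsilon/2)^n$. For $t=1$ the supremum above is thus at most $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. For general $t$ it is at most $(1+\varepsilon)^{t+1}\le(1+\varepsilon)e^{\varepsilon t}$. It remains to integrate over a coupling of $\mu$ and $\nu$.
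\end{proof}

To check \eqref{eq:rare} on the line we need an occupation estimate that is uniform in $T$.

\begin{proposition}\label{prop:occ}
Let $b:\R\to\R$ be Lipschitz, with $b(z)\le-z/2$ for $z>0$. For all $T>0$, $x\in\R$ and Borel sets $S\subset(0,\infty)$,
\[
\E_x\int_0^1\one_S(X_t)\,dt\le4\int_S\frac{dz}z .
\]
\end{proposition}

\begin{proof}
Let $\ell(z)$ be the expected local time of $X$ at level $z$ and time $1$, divided by $2T$. By the occupation formula, the left-hand side equals $\int_S\ell$, and $\int_\R\ell=1$. Tanaka's formula gives
\[
T\ell(z)=\E_x(X_1-z)^+-(x-z)^+-\int_z^\infty b(y)\ell(y)\,dy .
\]
Hence $\ell$ is locally absolutely continuous and $T\ell'\le1+b\ell$ almost everywhere. Fix $z>0$. On $[z/2,z]$ we have $T\ell'\le1-z\ell/4$, so $\ell$ decreases wherever it exceeds $4/z$. If $\ell(z)>4/z$, it follows that $\ell>4/z$ on the whole of $[z/2,z]$, which contradicts $\int\ell=1$. Thus $\ell(z)\le4/z$.
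\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
\emph{Construction.} Fix $\chi\in\mathcal C^\infty(\R)$ supported in $(-1,1)$, with $|\chi'|\le1$ and $\chi(z)=z$ for $|z|\le1/4$. Set $a_0=1$ and choose integers $a_1,a_2,\dots$ successively, so large that
\[
a_n\ge\max\{n^n,\,4Kn,\,4a_{n-1}^{n+1}\},\qquad \omega(a_n/2)\ge Kn,\qquad
\frac{4n}{a_n}\big(1+(n+1)\log a_n\big)\le\frac{2^{-n}\varepsilon}{32K}.
\]
Let $\mathcal Z_n=\{ja_n:\ j=1,\dots,a_n^{n+1}\}$ and
\[
g(x)=K\sum_{n\ge1}\sum_{z\in\mathcal Z_n}n\,\chi\Big(\frac{x-z}n\Big),\qquad
S=\bigcup_{n\ge1}\bigcup_{z\in\mathcal Z_n}[z-n,z+n].
\]
The intervals forming $S$ are disjoint. So $g$ is smooth, $|g'|\le K$, and the higher derivatives are bounded. On an interval of level $n$ we have $x\ge a_n/2$ and $|g(x)|\le Kn\le\min\{x/2,\omega(x)\}$.

\emph{Proof of (1).} We have
\[
\int_S\frac{dz}z\le\sum_{n\ge1}\ \sum_{j\le a_n^{n+1}}\frac{4n}{ja_n}\le\frac{\varepsilon}{32K},
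\]
so Propositions \ref{prop:occ} and \ref{prop:rare} apply for every $T$.

\emph{Proof of (2).} Put $v_k=2\delta T\sum_{i<k}\rho^{2i}$. The map $x\mapsto(1-\delta)x+\delta g(x)$ is $\rho$-Lipschitz. Hence $X_k$ is a $\rho^k$-Lipschitz function of $X_0$ and a $\sqrt{v_k}$-Lipschitz function of $(Z_1,\dots,Z_k)$. This gives $\beta_\infty(Q^k)\le\rho^k$ and, by the Gaussian Poincar\'e inequality, $C_P(\delta_xQ^k)\le v_k$.

For the lower bounds, fix $\delta,T,k$ and let $n\ge\max\{k,(1-\delta)^{-1}\}$. The numbers $\alpha_i=a_n(1-\delta)^i$, $1\le i\le n$, lie in $[1,a_n]$. By Dirichlet's theorem on simultaneous approximation, there is an integer $q\in[1,a_n^n]$ such that each $q\alpha_i$ is within $1/a_n$ of an integer. These integers lie in $[1,a_n^{n+1}]$. With $x_n=qa_n^2$, we can therefore write
\[
(1-\delta)^ix_n=z_i+e_i,\qquad z_i\in\mathcal Z_n,\quad|e_i|\le1,\qquad0\le i\le n .
\]
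Start the scheme from $x_n+y$, where $y\in\{0,1\}$, and let $Y_i=X_i-(1-\delta)^ix_n$. Then
\[
Y_{i+1}=(1-\delta)Y_i+\delta g(z_i+e_i+Y_i)+\sqrt{2\delta T}Z_{i+1}.
\]
Compare this with the linear recursion $\tilde Y_0=y$, $\tilde Y_{i+1}=\rho\tilde Y_i+\delta Ke_i+\sqrt{2\delta T}Z_{i+1}$. Since $g(z_i+u)=Ku$ for $|u|\le n/4$, we have $Y_k=\tilde Y_k$ on the event $\{\max_{i<k}|\tilde Y_i|\le n/4-1\}$. The probability of this event tends to $1$ as $n\to\infty$.

The law of $\tilde Y_k$ is $\mathcal N(\rho^ky+s_n,v_k)$, with $s_n$ independent of $y$. So, after a common translation, the two laws $\delta_{x_n+y}Q^k$ converge in total variation to $\mathcal N(\rho^ky,v_k)$. Both $\W_1$ and $C_P$ are translation invariant and weakly lower semicontinuous. Hence $\beta_1(Q^k)\ge\rho^k$ and $\sup_xC_P(\delta_xQ^k)\ge v_k$. As $\beta_1\le\beta_p\le\beta_\infty$, the proof is complete.
\end{proof}

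\section{Proof of Theorem \ref{thm:particles}}\label{sec:particles}

\subsection{The interaction}
For $\mu\in\mathcal P_2(\R^4)$ set
\[
m(\mu)=\int x_1\,d\mu,\qquad r_j(\mu)=\Big(\int x_j^2\,d\mu\Big)^{1/2},\qquad \tau_j=jr_j^2,\qquad j=2,3,4 .
\]
We think of $\tau_j$ as the temperature measured in coordinate $j$. At the equilibrium of the linear diffusion, all the $\tau_j$ equal $T$. At the equilibrium of its Euler scheme, $1/\tau_j=(1-j\delta/2)/T$, and these values form a strictly decreasing arithmetic progression. The interaction will be switched on only near such progressions, a condition that involves neither $\delta$ nor $T$.

Define the polynomials
\[
H=\tau_3(\tau_2+\tau_4)-2\tau_2\tau_4,\qquad D=\tau_3(\tau_4-\tau_2).
\]
When all the $\tau_j$ are positive,
\begin{equation}\label{eq:HD}
\frac H{\tau_2\tau_3\tau_4}=\frac1{\tau_2}-\frac2{\tau_3}+\frac1{\tau_4},\qquad
\frac D{\tau_2\tau_3\tau_4}=\frac1{\tau_2}-\frac1{\tau_4}.
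\end{equation}
For $\eta\in(0,1)$, to be fixed below, consider the open cone
\[
\mathcal O=\{r=(r_2,r_3,r_4)\in\R^3:\ |H|<\eta D\}
\]
and the function $w(r)=\min\{1,\operatorname{dist}(r,\R^3\setminus\mathcal O)\}$. With the notation $[m]_w=\max\{-w,\min\{m,w\}\}$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\mu)=\big(K\,[m(\mu)]_{w(r(\mu))},\,0,\,0,\,0\big).
\end{equation}
The maps $m$, $r$ and $w\circ r$ are $1$-Lipschitz for $\W_2$, and $|[m]_w-[m']_{w'}|\le\max\{|m-m'|,|w-w'|\}$. So $\Gamma$ is $K$-Lipschitz and bounded by $K$. Since $N\W_2(\mu_\bx,\mu_{\mathbf y})^2\le|\bx-\mathbf y|^2$, the field $G$ is $K$-Lipschitz on $\R^{4N}$. It vanishes outside $S=\{\bx:\ r(\mu_\bx)\in\mathcal O\}$.

From now on we also regard $m,r,\tau_j,w,H,D$ as functions of $\bx$, through $\mu_\bx$.

\subsection{The continuous-time system}
We use the Carbery--Wright inequality \cite[Theorem 8]{CW}: if $\gamma$ is a log-concave probability measure on $\R^n$ and $f$ is a polynomial of degree at most $l$ with $\|f\|_{L^2(\gamma)}>0$, then
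\begin{equation}\label{eq:CW}
\gamma\big(|f|\le\alpha\|f\|_{L^2(\gamma)}\big)\le Cl\,\alpha^{1/l}\qquad\text{for all }\alpha>0 .
\end{equation}
Here and in the rest of this subsection, $C$ denotes universal constants.

\begin{proposition}\label{prop:cone}
For all $N$, $T$ and $\bx$, the continuous-time system $(\bX_t)$ satisfies
\[
\E_\bx\int_0^1\one_S(\bX_t)\,dt\le C\eta^{1/16}.
\]
\end{proposition}

\begin{proof}
The coordinates $2,3,4$ of the particles are independent Ornstein--Uhlenbeck processes. Hence the three variables $\tau_j(\bX_t)$ are independent, with means $T+e_jq^j$, where $q=e^{-2t}$ and $e_j=\tau_j(\bx)-T$. As $H$ is affine in each $\tau_j$,
\[
P_tH(\bx)=-Te_2\,q^2+2Te_3\,q^3-Te_4\,q^4+e_2e_3\,q^5-2e_2e_4\,q^6+e_3e_4\,q^7 .
\]
On the other hand,
\[
D(\bx)=Te_4-Te_2+e_3e_4-e_2e_3
\]
is a fixed linear combination of the six coefficients above. Inverting a Vandermonde matrix, we find universal numbers $\alpha_1,\dots,\alpha_6$ such that
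\begin{equation}\label{eq:observe}
D=\sum_{l=1}^6\alpha_l\,P_{l/6}H\qquad\text{on }\R^{4N}.
\end{equation}

Fix the starting point, and put $f(t)=\E[H(\bX_t)^2]$ and $\Sigma^2=\sup_{t\le2}f(t)$. We have $\Sigma>0$, because for $t>0$ the variable $H(\bX_t)$ is a non-zero polynomial of degree $4$ in a non-degenerate Gaussian vector. By \eqref{eq:observe}, the Markov property and Jensen's inequality,
\[
\E[D(\bX_t)^2]\le C\Sigma^2\qquad\text{for }t\le1 .
\]
Next, $\E[\tau_j(\bX_t)^2]$ is a polynomial of degree at most $2$ in $q^j$. So $f$ is a polynomial of degree at most $14$ in $q\in[e^{-4},1]$. For such polynomials the supremum and $L^2$ norms are equivalent. Applying \eqref{eq:CW} to the uniform measure, we see that
\[
B=\{t\in[0,1]:\ f(t)\le\eta\Sigma^2\}
\]
has Lebesgue measure at most $C\eta^{1/14}$.

For $t\in(0,1]\setminus B$ we have $\eta^{3/4}\Sigma\le\eta^{1/4}\sqrt{f(t)}$. Chebyshev's inequality and \eqref{eq:CW} for Gaussian measures then give
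\begin{align*}
\PP\big(|H(\bX_t)|<\eta D(\bX_t)\big)
&\le\PP\big(|D(\bX_t)|\ge\eta^{-1/4}\Sigma\big)+\PP\big(|H(\bX_t)|\le\eta^{1/4}\sqrt{f(t)}\big)\\
&\le C\eta^{1/2}+C\eta^{1/16}.
\end{align*}
Integrating over $t$ finishes the proof.
\end{proof}

We now fix $\eta=\eta(K,\varepsilon)$ so that \eqref{eq:rare} holds. Proposition \ref{prop:rare} gives item (1) of Theorem~\ref{thm:particles}.

\subsection{The Euler scheme}
Let $\delta\le1/4$ and
\[
\sigma_j^2=\frac{T}{j(1-j\delta/2)},\qquad j=1,\dots,4 .
\]
This is the stationary variance of the recursion $x\mapsto(1-j\delta)x+\sqrt{2\delta T}Z$. For $j\ge2$ we have $T/4\le\sigma_j^2\le T$. Put $r^*=(\sigma_2,\sigma_3,\sigma_4)$ and $R_0=\eta\delta\sqrt T/100$. We claim that
\begin{equation}\label{eq:ball}
|r-r^*|\le R_0\quad\Longrightarrow\quad r\in\mathcal O .
\end{equation}
Indeed, such an $r$ satisfies $|r_j/\sigma_j-1|\le\eta\delta/50$, and therefore $|T/\tau_j-(1-j\delta/2)|\le\eta\delta/20$. The first expression in \eqref{eq:HD} then has modulus at most $\eta\delta/(5T)$, and the second is at least $9\delta/(10T)$.

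\begin{proof}[Proof of Theorem \ref{thm:particles}(3)]
An invariant law of the McKean--Vlasov equation has $\tau_2=\tau_3=\tau_4=T$. Thus $D=0$ and $\Gamma=0$, and the law is the centred Gaussian equilibrium of the drift $F$. Conversely, this Gaussian law is invariant.

For the scheme, consider the Gaussian law with mean $(m,0,0,0)$ and covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_4^2)$. It is invariant when $m=K[m]_{w(r^*)}$. Since $K>1$, and $w(r^*)>0$ by \eqref{eq:ball}, this equation has the three solutions $0$ and $\pm Kw(r^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:particles}(2)]
The linear part of the scheme is a strict contraction, $G$ is bounded, and $Q$ has a positive continuous density. So $Q$ has a unique invariant probability measure $\pi$. Changing the sign of the first coordinate of every particle commutes with $Q$, and hence preserves $\pi$. The coordinates $2,3,4$ evolve autonomously. From any starting point their law converges to the corresponding marginal of $\pi$, a product of centred Gaussians with variances $\sigma_j^2$.

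\emph{Step 1: an almost harmonic function.} Write $m_k=m(\bX_k)$ and $w_k=w(\bX_k)$, and set
\[
\rho=1+(K-1)\delta,\qquad \theta=\frac{K\delta}\rho\in(0,1),\qquad \sigma^2=\frac{2\delta T}N,\qquad A_w(m)=(1-\theta)m+\theta[m]_w .
\]
Averaging the first coordinates in \eqref{eq:system} gives
\[
m_{k+1}=\rho A_{w_k}(m_k)+\sigma\xi_{k+1},
\]
where the $\xi_k$ are independent standard normal variables, independent of the whole sequence $(w_k)$. Let $\Phi$ be the standard normal distribution function, and let
\[
\phi(m)=2\Phi(m/s)-1,\qquad s^2=\frac{\sigma^2}{\rho^2-1}\le\frac T{(K-1)N}.
\]
Since $s^2+\sigma^2=\rho^2s^2$, a standard normal $\xi$ satisfies
\begin{equation}\label{eq:harm}
\E\,\phi(\rho a+\sigma\xi)=\phi(a),\qquad a\in\R .
\end{equation}
Moreover, with $\kappa(w)=1-\theta(1-\phi(w))$,
\begin{equation}\label{eq:sub}
\phi(A_w(m))\ge\kappa(w)\phi(m)\qquad\text{for all }m,w\ge0 .
\end{equation}
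This is clear for $m\le w$, where $A_w(m)=m$. For $m>w$, the concavity of $\phi$ on $\R_+$ gives $\phi(A_w(m))\ge(1-\theta)\phi(m)+\theta\phi(w)$, and it remains to use $\phi(m)\le1$.

Let $\psi(\bx)=\phi(m(\bx))$, so that $\pi(\psi)=0$ by symmetry, and let $\mathcal E=\pi(1-\phi(w))$. We have $1-\phi(w)\le e^{-w^2/(2s^2)}$. By \eqref{eq:ball}, $w\ge\min\{1,R_0/2\}$ whenever $|r-r^*|\le R_0/2$.

Under $\pi$, the variable $r_j$ is distributed as $\sigma_j|Z|/\sqrt N$ with $Z$ standard Gaussian in $\R^N$. For a universal $c_0>0$, we have $\PP(||Z|-\sqrt N|\ge u)\le2e^{-c_0u^2}$, see \cite[Theorem 3.1.1]{Ver}. Therefore
\begin{equation}\label{eq:E}
\begin{split}
\mathcal E&\le6\exp\Big(-\frac{c_0NR_0^2}{12T}\Big)+\exp\Big(-\frac{(K-1)N\min\{1,R_0^2/4\}}{2T}\Big)\\
&\le7\exp\big(-c_1N\min\{\delta^2,1/T\}\big),
\end{split}
\end{equation}
with $c_1=c_1(K,\varepsilon)>0$.

\emph{Step 2: relaxation time and contraction rate.} Let $\mathcal K$ be the cone of bounded measurable odd functions on $\R$ that are non-negative on $\R_+$. The operator
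\[
R_wf(m)=\E f(\rho A_w(m)+\sigma\xi)
\]
preserves $\mathcal K$. Indeed, Gaussian convolution preserves $\mathcal K$, and $A_w$ is odd and non-negative on $\R_+$. By \eqref{eq:harm} and \eqref{eq:sub}, $R_w\phi-\kappa(w)\phi\in\mathcal K$. By induction,
\[
R_{w_0}\cdots R_{w_{k-1}}\phi-\prod_{i<k}\kappa(w_i)\,\phi\in\mathcal K .
\]
Fix $\bx$ with $m(\bx)>0$. Conditioning on $(w_i)$ and using Jensen's inequality, we get
\[
Q^k\psi(\bx)\ge\psi(\bx)\,\E_\bx\prod_{i<k}\kappa(w_i)\ge\psi(\bx)\exp\Big(\sum_{i<k}\E_\bx\log\kappa(w_i)\Big).
\]
Now $-\log\kappa(w)\le\frac\theta{1-\theta}(1-\phi(w))\le2K\delta(1-\phi(w))$, and $\E_\bx[1-\phi(w_i)]\to\mathcal E$ as $i\to\infty$. Thus
\begin{equation}\label{eq:slow}
\liminf_{k\to\infty}\frac1{k\delta}\log Q^k\psi(\bx)\ge-2K\mathcal E .
\end{equation}
Since $Q^k\psi(\bx)\le2\|\delta_\bx Q^k-\pi\|_{\TV}$, it follows that $\trel(Q)\ge1/(2K\mathcal E)$.

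Let $\bx'$ be the image of $\bx$ under the change of sign. If \eqref{eq:contrQ} holds, then
\[
2Q^k\psi(\bx)=Q^k\psi(\bx)-Q^k\psi(\bx')\le\|\nabla\psi\|_\infty M'e^{-h\delta k}|\bx-\bx'|,
\]
and \eqref{eq:slow} gives $1/h\ge1/(2K\mathcal E)$.

\emph{Step 3: Poincar\'e constant.} By \eqref{eq:harm}, \eqref{eq:sub} and oddness, $|Q\psi|\ge\kappa(w)|\psi|$. By invariance,
\[
\pi\big(Q\psi^2-(Q\psi)^2\big)=\pi\big(\psi^2-(Q\psi)^2\big)\le\pi\big(1-\kappa(w)^2\big)\le2\theta\mathcal E .
\]
In the other direction, take $a=A_w(m)$. The Cauchy--Schwarz inequality, Gaussian integration by parts and the derivative of \eqref{eq:harm} yield
\[
Q\psi^2-(Q\psi)^2\ge\big(\E[\xi\,\phi(\rho a+\sigma\xi)]\big)^2=\frac{\sigma^2}{\rho^2}\phi'(a)^2\ge\frac{\sigma^2}{\rho^2}\phi'(m)^2,
\]
where the last step uses $|a|\le|m|$. As $|\nabla\psi|^2=\phi'(m)^2/N$ and $\rho\le K$, we obtain
\[
\pi(|\nabla\psi|^2)\le\frac{2\theta\rho^2}{N\sigma^2}\,\mathcal E\le\frac{K^2\mathcal E}T .
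\]
Considering $|m|\le s$ and $|m|\ge s$ separately, one sees that $\phi^2+s^2(\phi')^2\ge1/5$ on $\R$. Consequently
\[
\frac15\le\Var_\pi(\psi)+Ns^2\,\pi(|\nabla\psi|^2)\le\Big(C_P(\pi)+\frac T{K-1}\Big)\frac{K^2\mathcal E}T .
\]
The Gaussian marginal of $\pi$ shows that $C_P(\pi)\ge\sigma_2^2\ge T/2$. Hence
\[
\frac{C_P(\pi)}T\ge\frac{K-1}{5K^2(K+1)\,\mathcal E}.
\]
The three lower bounds now follow from \eqref{eq:E}.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}}\label{sec:upper}

The change of variables $x\mapsto x/\sqrt T$ preserves $L$, $M$, $\lambda$, $\trel(Q)$ and $C_P(\pi)/T$, so we take $T=1$ in the proof of the theorem. Fix $t_0\ge1$ with $Me^{-\lambda t_0}\le1/4$. For $\delta\le1$ put
\[
n=\lceil t_0/\delta\rceil,\qquad t=n\delta\in[t_0,t_0+1],\qquad \bar Q=Q^n,\qquad \Lambda=1+\delta\sqrt d .
\]
The constants $C,C_1,C_2$ depend only on $L,M,\lambda$, and $C$ may change from line to line. We write $\KL$ for the relative entropy, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\Var(X)=\E|X-\E X|^2$.

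\subsection{Estimates in finite time}
The next proposition does not use \eqref{eq:contr}. Item (1) is standard. Item (2) uses the shift of \cite[Section 8]{LMM}; sharp constants are given in \cite{AC}. For (3) we use a martingale decomposition in the manner of Kipnis and Varadhan \cite{KV}. Pedrotti and Whalley \cite{PW} used such a decomposition to obtain a bias of order $\delta\sqrt d$ for strongly log-concave targets. Here the process is neither reversible nor stationary.

\begin{proposition}\label{prop:finite}
Let $b$ be $L$-Lipschitz.
\begin{enumerate}
\item For all $x$, $j\ge1$ and $\nu$, we have $C_P(\delta_x\bar Q^j)\le2jt\,e^{2Ljt}$ and $\W_2(\nu,\delta_x\bar Q)^2\le C\KL(\nu|\delta_x\bar Q)$.
\item For all $\mu,\nu$, we have $\KL(\mu\bar Q|\nu\bar Q)\le C\W_2(\mu,\nu)^2$.
\item For all $x$, we have $\W_2(\delta_x\bar Q,\delta_xP_t)\le C\delta(|b(x)|+\sqrt d)$.
\end{enumerate}
\end{proposition}

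\begin{proof}
(1) The law $\delta_x\bar Q^j$ is the image of a standard Gaussian measure under a map with Lipschitz constant at most $\sqrt{2jt}\,e^{Ljt}$. The Gaussian Poincar\'e and Talagrand inequalities \cite{BGL} pass to Lipschitz images.

(2) Let $(Y_k)$ be the scheme started from $y$, and let $\tilde X_k=Y_k+(1-k/n)(x-y)$. This chain starts from $x$ and ends at $Y_n$. Its steps are Gaussian with covariance $2\delta I_d$, and their means differ from those of $Q$ by at most $(\delta L+1/n)|x-y|$. The chain rule for relative entropy gives
\[
\KL(\delta_y\bar Q|\delta_x\bar Q)\le\frac{n(\delta L+1/n)^2}{4\delta}|x-y|^2=\frac{(1+Lt)^2}{4t}|x-y|^2 .
\]
The general case follows from the joint convexity of $\KL$.

(3) Any $L$-Lipschitz drift is a locally uniform limit of smooth $L$-Lipschitz drifts that are bounded together with all their derivatives. Both processes converge in $L^2$ along such an approximation, so we may assume that $b$ is of this type. Let $X$ solve \eqref{eq:sde} from $x$. For $s>0$ its density $p_s$ is smooth, it has two-sided Gaussian bounds, and its derivatives have Gaussian upper bounds. This justifies the integrations by parts below.

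We first show that the Fisher information $I(s)=\E|\nabla\log p_s(X_s)|^2$ satisfies
\begin{equation}\label{eq:fisher}
\int_0^t\sqrt{I(s)}\,ds\le C\sqrt d .
\end{equation}
It\^o's formula for the squared distance between two independent copies of $X$ gives
\begin{equation}\label{eq:var}
\Var(X_s)\le2ds\,e^{2Ls}.
\end{equation}
The entropy $\mathsf h(s)=-\int p_s\log p_s$ satisfies $\mathsf h'=I+\E\operatorname{div}b(X_s)\ge I-Ld$. Let $\mathsf N=e^{2\mathsf h/d}/(2\pi e)$ be the entropy power. Since Gaussian laws maximise entropy for a given variance, $\mathsf N(s)\le2se^{2Ls}$. Stam's inequality $\mathsf NI\ge d$ (an equivalent form of the Euclidean logarithmic Sobolev inequality \cite{BGL}) gives $\mathsf N'\ge2-2L\mathsf N$, and so $\mathsf N(s)\ge2se^{-2Ls}$. Therefore, for $s\le t$,
\[
\int_{s/2}^sI\le\mathsf h(s)-\mathsf h(s/2)+Lds\le Cd,
\qquad\text{and so}\qquad \int_{s/2}^s\sqrt I\le C\sqrt{sd}.
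\]
Summing over $s=2^{-i}t$, $i\ge0$, proves \eqref{eq:fisher}.

Now let $(\bar X_k)$ be the scheme started from $x$ and driven by the same Brownian motion. By the discrete Gr\"onwall inequality, $\|X_t-\bar X_n\|_2\le e^{Lt}\max_{k\le n}\|E_k\|_2$, where
\[
E_k=\sum_{i<k}\int_{i\delta}^{(i+1)\delta}\big(b(X_s)-b(X_{i\delta})\big)\,ds .
\]
Let $u=k\delta$ and $\zeta(s)=\lceil s/\delta\rceil-s/\delta\in[0,1]$. By It\^o's formula and Fubini's theorem,
\[
\frac{E_k}\delta=\int_0^u\zeta\,(\nabla b\,b)(X_s)\,ds+\sqrt2\int_0^u\zeta\,\nabla b(X_s)\,dW_s+\int_0^u\zeta\,\Delta b(X_s)\,ds .
\]
Gr\"onwall's inequality gives $\|b(X_s)\|_2\le C(|b(x)|+\sqrt d)$, and the Frobenius norm of $\nabla b$ satisfies $\|\nabla b\|_F^2\le L^2d$. So the first two terms have $L^2$ norm at most $C(|b(x)|+\sqrt d)$.

Call the third term $U$, and define
\[
v(s,\cdot)=\int_s^u\zeta(r)P_{r-s}\Delta b\,dr,\qquad e(s)=\E|v(s,X_s)|^2,\qquad J(s)=\int_s^u\E\|\nabla v(r,X_r)\|_F^2\,dr .
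\]
The function $v$ and its space derivatives are bounded. It vanishes at time $u$ and solves $(\partial_s+\Delta+b\cdot\nabla)v=-\zeta\Delta b$ between the grid times. It\^o's formula gives $U=v(0,x)+\sqrt2\int_0^u\nabla v\,dW$, and hence $\E|U|^2=e(0)+2J(0)$. Applying It\^o's formula to $|v|^2$ and integrating by parts, we get
\begin{align*}
e(s)+2J(s)&=2\int_s^u\zeta\,\E[v\cdot\Delta b]\,dr
=-2\int_s^u\zeta\,\E\big[\nabla v:\nabla b+v\cdot(\nabla b\,\nabla\log p_r)\big]\,dr\\
&\le J(s)+L^2td+2L\sup_{[0,u]}\sqrt e\int_0^t\sqrt I ,
\end{align*}
where the integrands are evaluated at $(r,X_r)$. By \eqref{eq:fisher}, this yields first $\sup e\le Cd$ and then $J(0)\le Cd$. Thus $\E|U|^2\le Cd$, which proves (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: contraction up to an additive error.} By \eqref{eq:contr} and the Banach fixed point theorem, the diffusion has an invariant law $\pi_0\in\mathcal P_2(\R^d)$. The map $x\mapsto\E_xX_t$ is $1/4$-Lipschitz. The law of total variance and \eqref{eq:var}, which holds for every $L$-Lipschitz drift, give $\Var(\pi_0)\le\Var(\pi_0)/16+Cd$. So $\Var(\pi_0)\le Cd$.

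Stationarity gives $\pi_0(b)=0$, and hence $\|b\|_{L^2(\pi_0)}\le L\sqrt{\Var(\pi_0)}\le C\sqrt d$. It follows that $\|b\|_{L^2(\mu)}\le C\sqrt d+L\W_2(\mu,\pi_0)$ for every $\mu\in\mathcal P_2(\R^d)$. Proposition~\ref{prop:finite}(3) now yields
\begin{equation}\label{eq:err}
\W_2(\mu\bar Q,\mu P_t)\le C_1\delta\big(\W_2(\mu,\pi_0)+\sqrt d\big).
\end{equation}
Set $\delta_0=\min\{1,1/(4C_1)\}$. For $\delta\le\delta_0$ we obtain
\begin{equation}\label{eq:defect}
\W_2(\mu\bar Q,\pi_0)\le\tfrac12\W_2(\mu,\pi_0)+C_1\delta\sqrt d .
\end{equation}
In particular, the laws $\delta_0Q^k$ started from the origin have bounded second moments. As $Q$ is Feller, it has an invariant law $\pi\in\mathcal P_2(\R^d)$. By \eqref{eq:defect}, $\W_2(\pi,\pi_0)\le2C_1\delta\sqrt d$, and
\begin{equation}\label{eq:iter}
\W_2(\mu\bar Q^j,\pi)\le2^{-j}\W_2(\mu,\pi)+C\Lambda\qquad\text{for all }j\ge0 .
\end{equation}

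\emph{Step 2: relaxation time.} We adapt the proof of Harris' theorem in \cite{HM}. The function $V(x)=\W_2(\delta_x,\pi_0)$ is $1$-Lipschitz and $\pi_0(V)\le C\sqrt d$. So \eqref{eq:defect} gives $\bar QV\le V/2+C\sqrt d$. By \eqref{eq:contr} and \eqref{eq:err},
\[
\W_1(\delta_x\bar Q,\delta_y\bar Q)\le\tfrac14|x-y|+C_1\delta\big(V(x)+V(y)+2\sqrt d\big).
\]
The distance $\W_1(\mu,\nu)$ depends only on $\mu-\nu$. We can therefore choose a $\W_1$-optimal coupling $(X,Y)$ of $\delta_x\bar Q$ and $\delta_y\bar Q$ that leaves their common mass in place. With $\mathcal V(x,y)=|x-y|+4C_1\delta(V(x)+V(y))$, it satisfies
\[
\E\,\mathcal V(X,Y)\le\tfrac34\mathcal V(x,y)+C_2\Lambda,\qquad \PP(X=Y)\ge\tfrac12e^{-C|x-y|^2}.
\]
The second bound combines Proposition \ref{prop:finite}(2) with the inequality $1-\|\mu-\nu\|_{\TV}\ge\frac12e^{-\KL(\mu|\nu)}$, see \cite[Lemma 2.6]{Tsy}. Let $\alpha\le1/2$ be the value of this second bound at $|x-y|=8C_2\Lambda$. Put
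\[
a=2C_2\Lambda/\alpha,\qquad \mathsf d(x,y)=\one_{x\ne y}\big(a+\mathcal V(x,y)\big),
\]
and let $x\neq y$.
\begin{itemize}
\item If $\mathcal V(x,y)\ge8C_2\Lambda$, then $\E\,\mathsf d(X,Y)\le a+\frac78\mathcal V(x,y)\le\big(1-\frac\alpha{2+8\alpha}\big)\mathsf d(x,y)$.
\item Otherwise $\PP(X=Y)\ge\alpha$, and $\E\,\mathsf d(X,Y)\le(1-\frac\alpha2)a+\frac34\mathcal V(x,y)$.
\end{itemize}
In both cases $\E\,\mathsf d(X,Y)\le(1-\alpha/6)\mathsf d(x,y)$. Iterating this bound and integrating over $y$, we get
\[
a\,\|\delta_x\bar Q^j-\pi\|_{\TV}\le(1-\alpha/6)^j\int\mathsf d(x,y)\,\pi(dy),
\]
and the integral is finite. Hence $\pi$ is the only invariant probability measure. Since $\|\delta_xQ^k-\pi\|_{\TV}$ is non-increasing in $k$, we conclude that $\trel(Q)\le6t/\alpha\le Ce^{C\delta^2d}$.

\emph{Step 3: a defective transport inequality.} The proof of the Poincar\'e inequality combines a transport inequality with additive error and the regularisation in Proposition~\ref{prop:finite}(2). A similar combination is used for Langevin diffusions in \cite{Lu}.

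For $B\ge1$, let $\mathcal D_B$ be the set of probability measures $\nu\le B\pi$, and let $S_B=\sup_{\nu\in\mathcal D_B}\W_2(\nu,\pi)$, which is finite. Take $\nu=f\pi\in\mathcal D_B$. The probability measure $f(z)\pi(dx)\bar Q(x,dz)$ has first marginal $\nu'=(\bar Qf)\pi\in\mathcal D_B$ and second marginal $\nu$. Write it as $\nu'(dx)\nu_x(dz)$. The chain rule gives
\[
\int\KL(\nu_x|\delta_x\bar Q)\,\nu'(dx)=\KL(\nu|\pi)-\KL(\nu'|\pi)\le\log B .
\]
By Proposition \ref{prop:finite}(1) and the convexity of $\W_2^2$, we have $\W_2(\nu,\nu'\bar Q)^2\le C\log B$. Together with \eqref{eq:iter}, this gives $S_B\le C\sqrt{\log B}+S_B/2+C\Lambda$. Hence
\[
S_B^2\le C(\log B+\Lambda^2).
\]
By \eqref{eq:iter} and Proposition \ref{prop:finite}(2), we can now fix $j=j(L,M,\lambda)\ge1$ such that the kernel $R=\bar Q^{j}$ satisfies
\begin{equation}\label{eq:twoKL}
\max\big\{\KL(\nu R|\pi),\,\KL(\pi|\nu R)\big\}\le\tfrac14\log B+C\Lambda^2\qquad\text{for all }B\ge1,\ \nu\in\mathcal D_B .
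\end{equation}

\emph{Step 4: Poincar\'e inequality.} Let $A$ be a Borel set with $0<\pi(A)\le1/2$, and let $u=R\one_A$. We claim that
\begin{equation}\label{eq:cond}
\pi\big(u(1-u)\big)\ge e^{-C\Lambda^2}\pi(A).
\end{equation}
Let $E=\{u\ge1/2\}$. If $\pi(E)<\pi(A)/2$, then $\pi(u\one_{E^c})\ge\pi(A)/2$, and the left-hand side of \eqref{eq:cond} is at least $\pi(A)/4$.

Otherwise, $\nu=\pi(\cdot\,|E)$ belongs to $\mathcal D_B$ with $B=2/\pi(A)$, and $\nu R(A)\ge1/2$. We use twice the elementary bound
\[
\KL(\mu|\mu')\ge\mu(A')\log\frac1{\mu'(A')}-\log2,
\]
which holds for every Borel set $A'$. With $(\mu,\mu',A')=(\nu R,\pi,A)$, inequality \eqref{eq:twoKL} gives $\frac12\log B\le\frac14\log B+C\Lambda^2$, so $\log B\le C\Lambda^2$. With $(\mu,\mu',A')=(\pi,\nu R,A^c)$, it then gives $\nu(1-u)=\nu R(A^c)\ge e^{-C\Lambda^2}$. Since $\pi(u(1-u))\ge\frac12\pi(E)\,\nu(1-u)$, the claim follows.

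Let $R^*$ be the adjoint of $R$ in $L^2(\pi)$. The Markov kernel $R^*R$ is reversible with respect to $\pi$, and $\pi(u(1-u))=\langle\one_{A^c},R^*R\one_A\rangle_{L^2(\pi)}$. Cheeger's inequality \cite[Theorem 2.1]{LS} states that a reversible kernel for which this flow is at least $\iota\,\pi(A)\pi(A^c)$ for all $A$ has spectral gap at least $\iota^2/8$. By \eqref{eq:cond} and Proposition \ref{prop:finite}(1), every smooth bounded $f$ with bounded gradient thus satisfies
\[
e^{-C\Lambda^2}\Var_\pi(f)\le\pi(f^2)-\pi\big((Rf)^2\big)=\pi\big(Rf^2-(Rf)^2\big)\le C\pi(|\nabla f|^2).
\]
As $\Lambda^2\le2+2\delta^2d$, the theorem is proved. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}
The upper bounds are those of Theorem \ref{thm:upper}. For the lower bounds, choose $K>1$ and $\varepsilon\in(0,1)$ such that $1+\varepsilon\le M$ and such that $\gamma=\lambda/(1-\varepsilon)$ satisfies $\gamma(4+K)\le L$. By scaling, the suprema do not depend on $T$, so we take $T=\gamma$.

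Let $\tilde b$ be the drift of Theorem \ref{thm:particles} with $N=\lfloor d/4\rfloor\ge d/8$ particles, completed by $z\mapsto-z$ in the remaining $d-4N$ coordinates. It is $(4+K)$-Lipschitz, and Propositions \ref{prop:rare} and \ref{prop:cone} still apply to it. The diffusion with drift $b=\gamma\tilde b$ and diffusivity $\gamma$ is the one with drift $\tilde b$ and diffusivity $1$, run at speed $\gamma$. So $b$ is $L$-Lipschitz and satisfies \eqref{eq:contr}.

The Euler scheme of $b$ with step size $\delta$ is that of $\tilde b$ with step size $\gamma\delta$ and diffusivity $1$. Projection onto the first $4N$ coordinates increases neither total variation distances nor Poincar\'e constants. After decreasing $\delta_0$ so that $\gamma\delta_0\le1/4$, the lower bounds follow from \eqref{eq:lower}. \qed

\end{document}
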